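# The Price of a Globally Lipschitz Score: Sharp Bounds for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees for diffusion models assume that the score is Lipschitz at every point and every time. For Gaussian mixtures, the known bounds either hold on part of the space or grow with the distance between the means. We ask how small the global constant becomes when the target may be moved by $\epsilon$ in total variation.

We first show that some movement is needed. The Hessian of the log-density of a finite mixture is bounded, grows linearly, or grows quadratically. An explicit criterion decides which, and diffusion never changes the case.

We then prove that every $k$-mixture with a common covariance $\Sigma\succeq I$ is $\epsilon$-close to a density $e^{-V-H}$ with $V$ convex and $H$ only $O(\sqrt{\log(k/\epsilon)})$-Lipschitz, whatever the dimension, means and weights. With matching lower bounds, this shows that the optimal constant along the heat flow is $\Theta(\min\{d,\log k\}+\log(1/\epsilon))$.

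For arbitrary covariances $\Sigma_i\succeq I$, any number of components and second moment $M$, the optimal constant along the Ornstein–Uhlenbeck process is $\Theta(d+\log(1/\epsilon)+\log\log M)$.

## 1 Introduction

A diffusion model generates data by reversing a noising process, and the reversal is driven by the score $\nabla\log p_t$. Several basic convergence theorems [CCL+22, CLL23, CCL+23] assume that this score is $L$-Lipschitz on all of $\mathbb R^d$ for all $t$.

Liang, Shi, Song and Zhou [LSSZ24] proposed to make $L$ concrete for Gaussian mixtures, and gave a bound that does not involve the number of components $k$. Their bound applies at points that lie within a fixed distance of every mean and have density above a fixed threshold. These points form a bounded set, whereas the assumption concerns the whole space.

The remaining points may carry very little mass, and a sampler is allowed a small error anyway. This suggests a question.

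*If we may change an $\epsilon$ fraction of a Gaussian mixture, once, at time zero, how small can we make the global Lipschitz constant of its entire diffusion?*

We call such a change a *repair*. The later densities are determined by the repaired target, so we cannot correct each noise level separately.

**Our contribution:**

- We determine exactly which finite mixtures have a globally Lipschitz score without repair. We also show that diffusion neither creates nor destroys this property (Theorem 3.2).
- We show that a mixture with a common covariance is close to a log-concave function times a log-Lipschitz factor. The Lipschitz constant is $O(\sqrt{\log(k/\epsilon)})$, and this order is optimal (Theorem 3.4).
- We find the optimal constant after repair along the heat flow, for a common covariance (Theorem 5.1).
- We find the optimal $k$-independent constant after repair along the Ornstein–Uhlenbeck (OU) process, for arbitrary covariances (Theorem 5.2). Our lower bounds hold against every nearby distribution, including those that are not mixtures.

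| Covariances | Process | Repair | Global Lipschitz constant | Reference |
|---|---|---|---|---|
| Arbitrary | Any | None | Finite exactly for type 0 | Theorem 3.2 |
| Common, $\succeq I$ | Heat flow | $\epsilon$ | $\Theta(\min\{d,\log k\}+\log\frac1\epsilon)$ | Theorem 5.1 |
| Arbitrary, $\succeq I$ | OU | $\epsilon$ | $\Theta(d+\log\frac1\epsilon+\log\log M)$ | Theorem 5.2 |

*Table 1: Our results. The last two rows are worst cases over the class of mixtures.*

**Other smoothness bounds for mixtures.** For identity covariance and means in a ball of radius $R$, the standard global bound is of order $R^2$ [BGMZ18], and two components attain it. Bounds logarithmic in $k$ are known on a high-probability set [JL24, LCW25]. A high-probability bound in terms of intrinsic dimension appears in [CCDR26]. Theorem 5.1 reaches these orders at every point and time, for the heat flow of one nearby distribution.

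In the other direction, [DF26] gives an example whose posterior covariance has norm of order $d$ with probability at least $d^{-1/2}$ at a fixed time. An event of that size does not constrain a repair of constant size. Our lower bound of order $d$ holds even for $\epsilon=1/10$.

## 2 Related Work

**Global Lipschitz scores.** Mixtures in one dimension [BP24, Example 2.6] and mixtures of spherical Gaussians [SRV25, Lemma A.2] have globally Lipschitz scores. The same has been asserted for general covariances [GO25, Remark 4.2], [HCK+26, Section C.1.2]. Theorem 3.2 gives the exact hypothesis that this assertion needs. He and Zhang [HZ25] ask when smoothness persists along the OU process and give partial results for mixtures. We claim novelty for the classification, not for the existence of non-Lipschitz examples.

**Log-Lipschitz perturbations.** Brigati and Pedrotti [BP24] bound the Hessian along the heat flow of $e^{-V-H}$, and we use their covariance estimate. Their decomposition of a mixture takes $V$ quadratic, so the Lipschitz constant of $H$ is the radius $R$. Our main new step builds $V$ from optimal transport, which removes $R$.

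**Borrowed techniques.** We use Laguerre cells [AHA98], Moreau envelopes and Huber's loss [Hub64]. Mixing over variances is classical in shrinkage estimation [Str71]. Our first lower bound combines an all-or-nothing example, of the kind studied in [NZ20], with the posterior martingale of stochastic localization [Eld13]. Tilting a posterior until it balances across a gap, as in our third lower bound, is used in [BP24, Theorem 1.1].

**Roadmap.** Section 3 states two structural results. Section 4 defines the cost of a repair, and Section 5 determines it. Section 6 lists the tools we cite, and Section 7 concludes. All proofs are in the appendix.

## 3 Lipschitz Properties of Mixtures of Gaussians

**Notations.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $\preceq$ for the Loewner order, and $u_+=\max\{u,0\}$. Throughout, $Z\sim\mathcal N(0,I)$. The constants in $\lesssim$ and $\asymp$ are absolute, except in Theorem 3.2 and Appendix C, where they may depend on the mixture.

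**Three types of mixture.**

**Definition 3.1 (Type).** Let $p=\sum_{i=1}^k\alpha_i\mathcal N(\mu_i,\Sigma_i)$ with all $\alpha_i>0$ and $\Sigma_i\succ0$. We say that $p$ has *type 2* if none of the $\Sigma_i$ dominates all the others in the Loewner order. Otherwise, let $\Sigma_*$ be the dominating covariance. Then $p$ has *type 0* if

$$\mu_j\in\operatorname{conv}\{\mu_i:\Sigma_i=\Sigma_*\}+\operatorname{range}(\Sigma_*-\Sigma_j)\quad\text{for every }j,\tag{1}$$

and it has *type 1* if (1) fails.

**Main properties.**

**Theorem 3.2 (Trichotomy; proved in Appendix C).** If $p$ has type $\tau\in\{0,1,2\}$, then

$$\sup_{|x|\le R}\|\nabla^2\log p(x)\|\asymp R^{\tau}\qquad\text{as }R\to\infty.$$

In particular, the score is globally Lipschitz if and only if $\tau=0$. If $X\sim p$ is independent of $Z$ and $a\ne0$, then $aX+bZ$ has the same type as $p$.

**Remark 3.3.** In the plane, mixing $\mathcal N(0,\operatorname{diag}(2,1))$ with $\mathcal N(e_1,I)$ gives type 0. Mixing it with $\mathcal N(e_2,I)$ gives type 1, and mixing it with $\mathcal N(0,\operatorname{diag}(1,2))$ gives type 2. For $d,k\ge2$, type 2 occupies a nonempty open set of parameters.

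**Theorem 3.4 (Log-concave decomposition, informal version of Theorem D.3).** Let $p=\sum_{i=1}^k\alpha_i\mathcal N(\mu_i,\Sigma)$ with $\Sigma\succeq I$, and let $\epsilon\in(0,1/2]$. There is a density $q=e^{-V-H}$ with $\mathrm{TV}(p,q)\le\epsilon$, where $V$ is convex and $H$ has Lipschitz constant at most

$$\sqrt{\min\{d,2\log k\}}+\sqrt{2\log(1/\epsilon)}.$$

The idea is as follows. Optimal transport splits Gaussian space into $k$ cells of mass $1/k$. Translating cell $i$ by $\mu_i$ pulls the cells apart. A single log-concave function is then proportional to component $i$ on the $i$-th translated cell, for every $i$. By Gaussian concentration, almost all of component $i$ lies within distance about $\sqrt{2\log k}$ of that cell. A Lipschitz correction covers this distance.

**Remark 3.5.** For small $\epsilon$ the constant is optimal up to an absolute factor. Without a common covariance, two components can force a constant of order $\sqrt d$. Both claims are proved in Appendix G.

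## 4 Diffusion Processes and the Cost of a Repair

For a distribution $q$, let $q_t=q*\mathcal N(0,tI)$ be its heat flow, also called the variance exploding process. Let $\mathrm{Lip}(q)$ be the global Lipschitz constant of $\nabla\log q$. We set it to $\infty$ if $q$ has no positive $C^1$ density.

The law of $aX+bZ$ with $X\sim q$ has score Lipschitz constant $a^{-2}\mathrm{Lip}(q_{b^2/a^2})$. In the OU process $a^2+b^2=1$, so $a^{-2}=1+b^2/a^2$. The next definition therefore gives the best constant for each process.

**Definition 4.1.** We define

$$L_{\rm heat}(q)=\sup_{t\ge0}\mathrm{Lip}(q_t),\qquad L_{\rm OU}(q)=\sup_{t\ge0}\,(1+t)\,\mathrm{Lip}(q_t).$$

We write $L^\epsilon_{\rm heat}(p)$ and $L^\epsilon_{\rm OU}(p)$ for their infima over all $q$ with $\mathrm{TV}(p,q)\le\epsilon$.

We normalize covariances to be at least $I$. If they are at least $\sigma I$, rescale by $\sigma^{-1/2}$. A bound $L_{\rm OU}\le L$ for the rescaled target gives the constant $L/(a^2\sigma+b^2)$ along any noise schedule.

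## 5 Main Results for Diffusion

Below, $\epsilon_0>0$ is an absolute constant. Both theorems are proved in Appendix G.

### 5.1 Heat flow

**Theorem 5.1.** Let $d\ge1$, $k\ge2$ and $\epsilon\in(0,\epsilon_0]$. Let $p$ range over mixtures of at most $k$ Gaussians on $\mathbb R^d$ with a common covariance $\Sigma\succeq I$. Then

$$\sup_pL^\epsilon_{\rm heat}(p)\asymp\min\{d,\log k\}+\log(1/\epsilon).$$

Without repair the supremum is infinite, already for $d=1$ and $k=2$. The upper bound extends to infinitely many components. If the means are covered by $N$ balls of radius $r$, then $\log k$ may be replaced by $\log N+r^2$. Optimizing over $r$ gives the intrinsic dimension of [CCDR26].

### 5.2 Ornstein–Uhlenbeck process

**Theorem 5.2.** Let $d\ge1$, $M\ge17d$ and $\epsilon\in(0,\epsilon_0]$. Let $p$ range over finite Gaussian mixtures on $\mathbb R^d$ with all $\Sigma_i\succeq I$ and $\mathbb E_p|x|^2\le M$. Then

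$$\sup_pL^\epsilon_{\rm OU}(p)\asymp d+\log(1/\epsilon)+\log\log M.$$

So a global bound independent of $k$, as sought in [LSSZ24], does exist after repair. It must grow linearly with the dimension, and it must depend on the second moment, though only through $\log\log M$.

## 6 Tools From Previous Work

**Lemma 6.1 ([BP24], Lemma 2.1 and the proof of Theorem 1.3).** Let $\rho\propto e^{-V-H}$. Suppose $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is $\alpha$-strongly convex with $\alpha>0$, and $H$ is $\lambda$-Lipschitz. Then $\mathrm{Cov}(\rho)\preceq(\lambda/\alpha+\alpha^{-1/2})^2I$.

**Lemma 6.2 (Semi-discrete transport [Bre91, AHA98]).** For distinct $\mu_1,\dots,\mu_k\in\mathbb R^d$ there are numbers $c_i$ with the following property. With $\varphi(z)=\max_j(\langle z,\mu_j\rangle-c_j)$, every cell $C_i=\{z:\varphi(z)=\langle z,\mu_i\rangle-c_i\}$ satisfies $\Pr[Z\in C_i]=1/k$.

**Lemma 6.3 (Gaussian concentration [Bor75]).** Let $u\ge0$, and let $C$ be a closed set with $\Pr[Z\in C]\ge1/k$. Then

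$$\Pr[\operatorname{dist}(Z,C)>\sqrt{2\log k}+u]\le e^{-u^2/2},\qquad\Pr[|Z|>\sqrt d+u]\le e^{-u^2/2}.$$

## 7 Conclusion

A Gaussian mixture has a globally Lipschitz score only under a rigid geometric condition, and adding noise does not help. A small change of the target always restores the property. We determined the best resulting constant in two settings. With a common covariance, the reason it is so small is that the mixture is close to a mild Lipschitz perturbation of a log-concave function.

# Appendix

**Roadmap.**

- Section A states the limitations.
- Section B collects elementary facts.
- Section C proves the trichotomy.
- Section D repairs mixtures with a common covariance.
- Section E repairs mixtures with arbitrary covariances.
- Section F proves three lower bounds.
- Section G combines these results.

## A Limitations

We do not know whether a bound polylogarithmic in $k$, $d$, $M$ and $1/\epsilon$ holds for $L^\epsilon_{\rm OU}$, even with a common covariance. The same question is open for $L^\epsilon_{\rm heat}$ with unequal covariances. Our results concern the smoothness assumption itself, and we do not claim a faster sampler.

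## B Preliminary

For $t>0$, let $q^{x,t}(\mathrm dy)\propto e^{-|x-y|^2/(2t)}q(\mathrm dy)$ be the posterior of the clean sample.

**Fact B.1.** For the mixtures $\rho=\int e^{f_y}\,\nu(\mathrm dy)$ used below, differentiation under the integral gives

$$\nabla^2\log\rho(x)=\mathbb E[\nabla^2f_y(x)]+\mathrm{Cov}(\nabla f_y(x)),$$

where $y$ has law proportional to $e^{f_y(x)}\nu(\mathrm dy)$. When the gradients $\nabla f_y$ are only uniformly bounded and uniformly Lipschitz, this holds almost everywhere. In particular,

$$\nabla^2\log q_t(x)=-I/t+\mathrm{Cov}(q^{x,t})/t^2.\tag{2}$$

**Fact B.2.** Let $V$ and $D\ge0$ be convex, and suppose $V+D-|x|^2/2$ is affine. Then both have Lipschitz gradients, with Hessians between $0$ and $I$ almost everywhere. Moreover $|\nabla D|\le\sqrt{2D}$, and $\sqrt{2D}$ is 1-Lipschitz.

*Proof.* Each function is convex and becomes concave after subtracting $|x|^2/2$, which gives the first claim. Next, $0\le D(x-\nabla D(x))\le D(x)-|\nabla D(x)|^2/2$. Hence $\sqrt{2D+\eta}$ has gradient of norm at most 1 for every $\eta>0$. Let $\eta\to0$. ∎

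**Fact B.3.** If two joint laws $P,Q$ of $(U,W)$ are within $\epsilon$ in total variation, then $\mathbb E_{W\sim P}\,\mathrm{TV}(P(\cdot|W),Q(\cdot|W))\le2\epsilon$.

*Proof.* The left side is the distance from $P$ to the law with marginal $P_W$ and conditional $Q(\cdot|W)$. That law is within $\epsilon$ of $Q$. ∎

**Fact B.4.** For a real random variable $\xi$ and $a<b$, we have $\mathrm{Var}(\xi)\ge\Pr[\xi\le a]\Pr[\xi\ge b](b-a)^2$.

*Proof.* Use $\mathrm{Var}(\xi)=\frac12\mathbb E(\xi-\xi')^2$, with $\xi'$ an independent copy. ∎

## C Growth of the Hessian

Let $A_i=\Sigma_i^{-1}$, and let $f_i$ be the logarithm of the $i$-th weighted component. Put $w_i=e^{f_i}/p$ and $G=\max_if_i$. By Fact B.1,

$$\nabla^2\log p=-\sum_iw_iA_i+\mathrm{Cov}_w(\nabla f_i).\tag{3}$$

Define $\kappa(R)=\sup_{|x|\le R}\|\nabla^2\log p(x)\|$ and $J(R)=k\,(\kappa(R)+\max_i\|A_i\|)^{1/2}$.

### C.1 Restriction to a line

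**Lemma C.1.** Along a unit-speed segment in the ball $\{|x|\le R\}$, the function $G$ is continuous and piecewise quadratic. Its slope jumps only upward, and the jumps sum to at most $k^2J(R)$.

*Proof.* Two distinct quadratics agree at no more than two points, so there are at most $k^2$ breakpoints. At a breakpoint between $f_i$ and $f_j$, both are maximal, so $w_i,w_j\ge1/k$. We have

$$\|\mathrm{Cov}_w(\nabla f)\|\ge w_iw_j|\nabla f_i-\nabla f_j|^2.$$

Together with (3), this gives $|\nabla f_i-\nabla f_j|\le J(R)$. ∎

### C.2 Case without a largest covariance

**Lemma C.2.** If $p$ has type 2, then $\kappa(R)\asymp R^2$.

*Proof.* The upper bound follows from (3).

For the lower bound, let $g(x)=-\frac12\min_ix^\top A_ix$. Choose a unit vector $u$ such that distinct matrices $A_i$ give distinct values $u^\top A_iu$. Say $A_1$ gives the smallest. Since $\Sigma_1$ does not dominate, there is a point $x_0$ at which $A_1$ does not attain the minimum defining $g$.

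On the line $x_0+su$, the matrix $A_1$ does attain the minimum for large $s$. So the minimizing matrix changes at some point $x_1$ of this line. The difference of the two forms is a polynomial of degree exactly two in $s$ that changes sign there, so its zero is simple. The slope of $g$ therefore jumps strictly upward. For some $h>0$,

$$c:=g(x_1+hu)+g(x_1-hu)-2g(x_1)>0.$$

With $B=|x_1|+h$, we obtain

$$cR^2-O(R)\le G(Rx_1+Rhu)+G(Rx_1-Rhu)-2G(Rx_1)\le Rh\cdot k^2J(BR).$$

The first step uses $G(Rx)=R^2g(x)+O(R)$ for bounded $x$. The second uses Lemma C.1 and the concavity of each piece. Hence $J(BR)\gtrsim R$, so $\kappa(R)\gtrsim R^2$. ∎

### C.3 Case with a largest covariance

Let $A_*=\Sigma_*^{-1}$. We add $\frac12x^\top A_*x$ to every $f_i$, and hence to $G$, while keeping the weights $w_i=e^{f_i}/\sum_je^{f_j}$. Equation (3) and Lemma C.1 remain valid. Now

$$f_i(x)=-\tfrac12(x-\mu_i)^\top D_i(x-\mu_i)+\langle b_i,x\rangle+\text{const},\qquad D_i=A_i-A_*\succeq0,\quad b_i=A_*\mu_i.$$

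Let $T=\{i:D_i=0\}$, $P=\operatorname{conv}\{b_i:i\in T\}$ and $G_T=\max_{i\in T}f_i$. Then

$$G_T(x)=\max_{b\in P}\langle b,x\rangle+O(1),\qquad w_j\le e^{f_j-G_T}.$$

Since $D_j=A_*(\Sigma_*-\Sigma_j)A_j$, condition (1) says that $b_j\in P+\operatorname{range}D_j$ for all $j$.

**Lemma C.3.** If $p$ has type 0, then $\kappa(R)\asymp1$.

*Proof.* Write $b_j=b+D_jz$ with $b\in P$, and let $E=(x-\mu_j-z)^\top D_j(x-\mu_j-z)$. Completing the square gives $f_j=-E/2+\langle b,x\rangle+\text{const}$. Hence $w_j\lesssim e^{-E/2}$ and $|\nabla f_j|^2\lesssim1+E$. So $\sum_jw_j|\nabla f_j|^2$ is bounded, and (3) bounds $\kappa$. The lower bound holds because $\log p$ is not affine. ∎

**Lemma C.4.** If $p$ has type 1, then $\kappa(R)\asymp R$.

*Proof.* **Upper bound.** Let $R\ge1$, $|x|\le R$ and $E=(x-\mu_j)^\top D_j(x-\mu_j)$. Then $w_j\le\min\{1,e^{-E/2+O(R)}\}$ and $|\nabla f_j|^2\lesssim1+E$. Thus $w_j|\nabla f_j|^2\lesssim R$.

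**Lower bound.** Some $b_j$ lies outside the closed convex set $P+\operatorname{range}D_j$. Separation gives a unit vector $v$ with $D_jv=0$ and $\langle b_j,v\rangle>\max_{b\in P}\langle b,v\rangle$. For large $R$, therefore,

$$(G-G_T)(Rv)\gtrsim R.\tag{4}$$

Choose a unit vector $u$ and $c_0>0$ with $u^\top D_iu\ge c_0$ for all $i\notin T$. Consider the segment $Rv+su$ with $|s|\le BR$. If the constant $B$ is large enough, every $i\notin T$ has $f_i\le-R^2/2+O(R)$ at both endpoints. So for large $R$ we have $G=G_T$ near the endpoints. There the slope has absolute value at most $\beta=\max_i|b_i|$.

Put $Q=2\beta+k^2J((B+1)R)$. The slope of $G$ is nonincreasing between breakpoints, and Lemma C.1 bounds its jumps. It follows that the slope has absolute value at most $Q$ throughout, and that its total decrease is at most $Q$.

Where $G>G_T$, the slope decreases at rate at least $c_0$. Hence $G=G_T$ at some $s\in[0,Q/c_0]$. Since $G-G_T$ is $2Q$-Lipschitz on the segment,

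$$(G-G_T)(Rv)\le2Q^2/c_0.$$

With (4), this gives $Q^2\gtrsim R$, so $\kappa(R)\gtrsim R$. ∎

*Proof of Theorem 3.2.* The growth rates are Lemmas C.2–C.4. The variable $aX+bZ$ is a mixture with means $a\mu_i$ and covariances $a^2\Sigma_i+b^2I$. Differences of covariances are multiplied by $a^2$, so each condition in Definition 3.1 is unchanged. ∎

## D Repair for a Common Covariance

### D.1 The convex potential

This lemma builds one convex function that matches every component on a set of mass $1/k$.

**Lemma D.1.** Let $\mu_1,\dots,\mu_k$ be distinct. There are a convex function $V$ and numbers $c_i$ such that each

$$D_i(x)=\tfrac12|x-\mu_i|^2+c_i-V(x)$$

is convex and nonnegative, and for all $u\ge0$,

$$\Pr\big[\sqrt{2D_i(\mu_i+Z)}>\sqrt{2\log k}+u\big]\le e^{-u^2/2}.$$

*Proof.* Take $\varphi$, $c_i$ and $C_i$ from Lemma 6.2. Define

$$\Phi(x)=\min_z\{\varphi(z)+\tfrac12|x-z|^2\},\qquad V(x)=\tfrac12|x|^2-\Phi(x)=\max_z\{\langle x,z\rangle-\tfrac12|z|^2-\varphi(z)\}.$$

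The function $V$ is a maximum of affine functions, and $\Phi$ is a partial minimum of a jointly convex function. So both are convex. Hence

$$D_i(x)=\Phi(x)-\langle x,\mu_i\rangle+\tfrac12|\mu_i|^2+c_i$$

is convex too. We have

$$\Phi(x)\ge\min_z\{\langle z,\mu_i\rangle-c_i+\tfrac12|x-z|^2\}=\langle x,\mu_i\rangle-\tfrac12|\mu_i|^2-c_i,$$

where the first step uses the definition of $\varphi$, and the second evaluates at the minimizer $z=x-\mu_i$. The first step is an equality when $x-\mu_i\in C_i$.

Thus $D_i\ge0$, and $D_i$ vanishes on $\mu_i+C_i$. Fact B.2 gives $\sqrt{2D_i(\mu_i+z)}\le\operatorname{dist}(z,C_i)$. Lemma 6.3 finishes the proof. ∎

### D.2 The Lipschitz correction

This lemma enlarges the tails of each component until it differs from $e^{-V}$ by a log-Lipschitz factor.

**Lemma D.2.** Suppose that:

- $p=\nu*\mathcal N(0,I)$, $\epsilon\in(0,1/2]$, $a,r\ge0$, and $V:\mathbb R^d\to\mathbb R$ is convex.
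- Each $y\in\operatorname{supp}\nu$ has a point $m_y$ and a number $c_y$, measurable in $y$, with $|y-m_y|\le r$.
- The function $D_y(x)=\frac12|x-m_y|^2+c_y-V(x)$ is convex and nonnegative.
- The function $\delta_y=\sqrt{2D_y}$ satisfies $\Pr[\delta_y(m_y+Z)>a+u]\le e^{-u^2/2}$ for all $u\ge0$.

Let $\lambda=a+2r+\sqrt{2\log(1/\epsilon)}$. Then there is a density $q=e^{-V-H}\ge p/(1+\epsilon)$ such that $H$ is $\lambda$-Lipschitz, $\nabla\log q$ is Lipschitz, and almost everywhere

$$-2I\preceq\nabla^2\log q\preceq(1+\lambda^2)I.\tag{5}$$

*Proof.* Put $s=\sqrt{2\log(1/\epsilon)}\ge1$ and $\theta=a+r+s$. Define

$$g_y(x)=(2\pi)^{-d/2}\exp\big(-\tfrac12|x-y|^2+\tfrac12(\delta_y(x)-\theta)_+^2\big).$$

**Mass.** We have

$$\begin{aligned}\int g_y&=1+\int_0^\infty ue^{u^2/2}\Pr[\delta_y(y+Z)>\theta+u]\,\mathrm du\\&\le1+\int_0^\infty ue^{u^2/2-(s+u)^2/2}\,\mathrm du\\&=1+e^{-s^2/2}/s^2\le1+\epsilon.\end{aligned}$$

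The first step is the layer-cake formula. The second uses the tail assumption and $\delta_y(y+Z)\le\delta_y(m_y+Z)+r$, which follows from Fact B.2. The last line uses the choice of $s$.

Let $q$ be the normalization of $\int g_y\,\nu(\mathrm dy)$. Each $g_y$ dominates the density of $\mathcal N(y,I)$, so $q\ge p/(1+\epsilon)$.

**Regularity.** We can write $g_y=e^{-V-H_y}$ with

$$H_y(x)=\tfrac12\delta_y(x)^2-\tfrac12(\delta_y(x)-\theta)_+^2-\langle y-m_y,x\rangle+\text{const}(y).$$

Its gradient is

$$\nabla H_y=\min\{1,\theta/\delta_y\}\,\nabla D_y-(y-m_y).$$

By Fact B.2, this gradient is locally Lipschitz and has norm at most $\theta+r=\lambda$. Almost everywhere, the Hessian of $H_y$ equals $\nabla^2D_y$ where $\delta_y\le\theta$, and equals

$$\frac{\theta}{\delta_y}\Big(\nabla^2D_y-\frac{\nabla D_y\nabla D_y^\top}{\delta_y^2}\Big)$$

where $\delta_y>\theta$. In both cases it lies between $-I$ and $I$.

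Now $q=e^{-V-H}$ with $H=-\log\int e^{-H_y}\nu(\mathrm dy)+\text{const}$. This function is $\lambda$-Lipschitz because every $H_y$ is. Fact B.1 gives $-(1+\lambda^2)I\preceq\nabla^2H\preceq I$. Adding $0\preceq\nabla^2V\preceq I$ proves (5). ∎

### D.3 The whole heat flow

**Theorem D.3 (Formal version of Theorem 3.4).** Suppose that:

- $p=\nu*\mathcal N(0,\Sigma)$ with $\Sigma\succeq I$, and $\epsilon\in(0,1/2]$.
- The support of $\nu$ is covered by $k$ closed balls of radius $r\ge0$.
- $\lambda=\min\{\sqrt{2\log k}+2r,\ \sqrt d\}+\sqrt{2\log(1/\epsilon)}$.

Then there is a density $q=e^{-V-H}$, with $V$ convex and $H$ $\lambda$-Lipschitz, such that

$$q\ge\frac p{1+\epsilon},\qquad\mathrm{TV}(p,q)\le\epsilon,\qquad L_{\rm heat}(q)\le4(1+\lambda^2).$$

*Proof.* First let $\Sigma=I$. We apply Lemma D.2 in one of two ways.

- For the first term of the minimum, take $V$ from Lemma D.1 for the centers of the balls. Let $m_y$ be the first center within distance $r$ of $y$, and let $a=\sqrt{2\log k}$.
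- For the second term, take $V=0$, $m_y=y$, $c_y=0$ and $a=\sqrt d$, with $r$ replaced by $0$. The tail assumption is Lemma 6.3.

For general $\Sigma$, apply this to the image of $p$ under $\Sigma^{-1/2}$ and map the result back. Since $\|\Sigma^{-1/2}\|\le1$, the covering assumption, the Lipschitz bound and (5) are all preserved. The inequality $q\ge p/(1+\epsilon)$ implies $\mathrm{TV}(p,q)\le\epsilon$.

It remains to bound the Hessian for $t>0$. Put $K=1+\lambda^2$.

*Lower bound.* By (5), the function $x\mapsto q(x-w)e^{|x|^2}$ is log-convex for each $w$. Averages of log-convex functions are log-convex, so $\nabla^2\log q_t\succeq-2I$.

*Upper bound for $t\le1/(2K)$.* This is the usual short-time argument, as in [CLL23]. By (5), the posterior $q^{x,t}$ is $(1/t-K)$-strongly log-concave. Lemma 6.1 with no perturbation, together with (2), gives

$$\nabla^2\log q_t\preceq\frac K{1-Kt}I\preceq2KI.$$

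*Upper bound for $t\ge1/(2K)$.* Apply Lemma 6.1 with $\alpha=1/t$ and perturbation $H$. It gives

$$\mathrm{Cov}(q^{x,t})\preceq(\lambda t+\sqrt t)^2I.\tag{6}$$

By (2), $\nabla^2\log q_t\preceq(\lambda^2+2\lambda/\sqrt t)I\preceq(1+2\sqrt2)KI\preceq4KI$. ∎

## E Repair for Arbitrary Covariances

A mixture with all $\Sigma_i\succeq I$ equals $\nu*\mathcal N(0,I)$, where $\nu=\sum_i\alpha_i\mathcal N(\mu_i,\Sigma_i-I)$. The repair truncates $\nu$ and, with small probability, increases the variance of the noise.

**Lemma E.1.** Suppose that:

- $p=\nu*\mathcal N(0,I)$ and $\mathbb E_p|x|^2\le M$.
- $\epsilon\in(0,1/2]$ and $n=\lceil\log_2(2M/\epsilon)\rceil$.

Then

$$L^\epsilon_{\rm OU}(p)\le8d\log2+8\log(2n/\epsilon)+2.$$

*Proof.* Obtain $\nu'$ from $\nu$ by moving the mass of $\{|y|^2>2^n\}$ to the origin. By Markov's inequality this mass is at most $\epsilon/2$. Let $\eta=\epsilon/(2n)$, $\pi_0=1-\epsilon/2$ and $\pi_1=\dots=\pi_n=\eta$. Define

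$$q=\sum_{j=0}^n\pi_j\ \nu'*\mathcal N(0,2^jI).$$

Then $\mathrm{TV}(p,q)\le\epsilon$.

Fix $x$ and $t\ge0$. Put $v_j=2^j+t$ and $u_j=1/v_j-1/v_n$, so that $0\le u_j\le1/(1+t)$. Below, $(y,j)$ has its posterior law given $x$. By Fact B.1,

$$\nabla^2\log q_t(x)=-\mathbb E[1/v_j]\,I+\mathrm{Cov}\big((x-y)/v_j\big).$$

The first term lies between $-I/(1+t)$ and $0$. For the second,

$$\big\|\mathrm{Cov}\big((x-y)/v_j\big)\big\|\le\mathbb E\big|u_j(x-y)-y/v_n\big|^2\le\frac{2\,\mathbb E[u_j|x-y|^2]+2}{1+t}.\tag{7}$$

The first step subtracts the constant vector $x/v_n$. The second uses $|y|^2\le v_n$, $v_n\ge1+t$ and the bound on $u_j$.

Now condition on $y$, and put $\rho=|x-y|$. The conditional weights are $w_j\propto\pi_jv_j^{-d/2}e^{-\rho^2/(2v_j)}$. Let $j'$ be the least index with $v_{j'}\ge2v_j$, or $j'=n$ if there is none. Consecutive $v_j$ differ by a factor of at most 2. So in both cases

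$$v_{j'}\le4v_j,\qquad1/v_j-1/v_{j'}\ge u_j/2.$$

Therefore

$$w_j\le\frac{w_j}{w_{j'}}\le\frac{\pi_j}{\eta}\,2^d\,e^{-\rho^2u_j/4}.$$

Summing gives $\sum_jw_je^{\rho^2u_j/4}\le2^d/\eta$. By Jensen's inequality, $\sum_jw_j\rho^2u_j\le4\log(2^d/\eta)$. Substituting this into (7) proves the lemma. ∎

## F Lower Bounds

In this section $q$ is an arbitrary probability measure, and $T_0=511$.

### F.1 Many components

The point of large covariance is found at a random time, when the posterior is halfway to identifying a component.

**Lemma F.1.** There is an absolute constant $k_0$ such that the following holds whenever $k_0\le k\le e^{d/16}$. Some $k$-mixture $p$ with identity covariances has second moment at most $17d$, and every $q$ with $\mathrm{TV}(p,q)\le1/10$ satisfies

$$\|\mathrm{Cov}(q^{x,t})\|\ge2\log k\quad\text{for some }x\text{ and some }t\in(0,T_0].$$

*Proof.* **Construction.** Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$. A union bound gives unit vectors $u_1,\dots,u_k$ with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. Let $\rho^2=256\log k$ and $p=\frac1k\sum_i\mathcal N(\rho u_i,I)$. Its second moment is $d+\rho^2\le17d$.

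Define

$$B_i=\{y:|\langle y-\rho u_i,u_j\rangle|\le\rho/8\text{ for all }j\}.$$

Component $i$ misses $B_i$ with probability at most $2ke^{-\rho^2/128}=2/k$. Also,

$$\langle y,u_i\rangle\ge7\rho/8\ \text{ on }B_i,\qquad\langle y,u_i\rangle\le5\rho/8\ \text{ on }B_j\ \ (j\ne i).\tag{8}$$

In particular the sets $B_i$ are disjoint.

**The posterior martingale.** Let $X_t=X_0+W_t$, with $X_0\sim q$ and $W$ an independent Brownian motion. Put

$$P_i(t)=q^{X_t,t}(B_i)=\Pr[X_0\in B_i\mid X_s,\ s\ge t],\qquad P_0=1-\sum_{i\ge1}P_i.$$

These processes are continuous for $t>0$, and they are martingales as $t$ decreases. By martingale convergence, for $i\ge1$ we have $P_i(t)\to\mathbf 1\{X_0\in B_i\}$ almost surely as $t\downarrow0$.

Let $\epsilon'=1/10+2/k$. Since $\mathbb EP_0\le\epsilon'$, Doob's inequality gives

$$\Pr\big[\sup_{0<t\le T_0}P_0(t)>1/4\big]\le4\epsilon'.\tag{9}$$

**No component is identified at time $T_0$.** Let $\ell_i$ be the likelihood ratio of $\mathcal N(\rho u_i,512I)$ to $\mathcal N(0,512I)$, and let $\mathbb E_0$ be expectation under the latter. Then $\mathbb E_0\ell_i^2=e^{\rho^2/512}=\sqrt k$. Under $p$, any guess of the component from $X_{T_0}$ succeeds with probability at most

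$$\frac1k\,\mathbb E_0\max_i\ell_i\le\frac1k\Big(\sum_i\mathbb E_0\ell_i^2\Big)^{1/2}=k^{-1/4}.$$

The quantity $\mathbb E\max_{i\ge1}P_i(T_0)$ is the success probability, under $q$, of the best guess of the set $B_i$ containing $X_0$. Running that guess under $p$ shows that it is at most $\epsilon'+k^{-1/4}$. Thus

$$\Pr\big[\max_{i\ge1}P_i(T_0)\ge1/2\big]\le2\epsilon'+2k^{-1/4}.\tag{10}$$

**Conclusion.** For large $k$, the bounds (9) and (10) sum to less than 1. On almost every path avoiding both events, some $P_i$ with $i\ge1$ moves continuously from below $1/2$ to $1$, while $P_0\le1/4$. When $P_i=1/2$, the other sets $B_j$ together have posterior mass at least $1/4$. By (8) and Fact B.4, the posterior variance along $u_i$ is then at least $\frac18(\rho/4)^2=2\log k$. ∎

### F.2 Small error

**Lemma F.2.** For all sufficiently small $\epsilon$ and every $d$, some 2-mixture $p$ with identity covariances has second moment at most $d+2$ and the following property. Every $q$ with $\mathrm{TV}(p,q)\le\epsilon$ satisfies

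$$\|\mathrm{Cov}(q^{x,1})\|\gtrsim\log(1/\epsilon)\quad\text{for some }x.$$

*Proof.* Let $a^2=\log(1/\epsilon)$ and $w/(1-w)=e^{-a^2/4}$. Take $p=(1-w)\mathcal N(0,I)+w\mathcal N(ae_1,I)$. Its second moment is $d+wa^2\le d+2$.

Consider the slab $E=\{x:|x_1-a|\le1/a\}$ at time $1$. For $x\in E$, the posterior odds of the two components are $e^{a(x_1-a)/2}\in[e^{-1/2},e^{1/2}]$. Given the component, $y_1$ is Gaussian with variance $1/2$ and mean $x_1/2$ or $(x_1+a)/2$. So for large $a$, each of $\{y_1\le0.6a\}$ and $\{y_1\ge0.9a\}$ has $p^{x,1}$-mass at least $0.3$.

We have $p_1(E)\gtrsim\epsilon^{1/4}/a$, so $p_1(E)>20\epsilon$ for small $\epsilon$. By Fact B.3, some $x\in E$ has $\mathrm{TV}(p^{x,1},q^{x,1})\le0.1$. Fact B.4 gives variance at least $0.2^2(0.3a)^2$ under $q^{x,1}$. ∎

### F.3 Distant components

A repair cannot place substantial mass at every one of many scales. We balance a posterior across a range of scales that it neglects.

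**Lemma F.3.** Suppose that:

- $n$ is an integer larger than an absolute constant, $a=\frac12\log n$, and $d\le a$.
- $p=\frac12\mathcal N(0,I)+\frac12\mathcal N(\frac32\,4^ne_1,I)$.

Then $\mathbb E_p|x|^2\le2^{4n+1}$, and every $q$ with $\mathrm{TV}(p,q)\le1/10$ has $L_{\rm OU}(q)\gtrsim\log n$.

*Proof.* The second moment is $d+\frac98\,2^{4n}\le2^{4n+1}$.

**A neglected range.** Let $S_j=\{2^j<|y|\le2^{j+1}\}$. Both $\{|y|\le2^n\}$ and $S_{2n}$ have $q$-mass at least $1/4$. Call $j$ *heavy* if $q(S_j)\ge e^{-a}$. At most $\sqrt n$ indices are heavy.

Let $\ell=\lceil\log_2(13a)\rceil$. Start at $2n$, and step down to a heavy index within distance $\ell$ for as long as possible. We stop at a heavy index $j\ge2n-\ell\sqrt n\ge n+\ell$. None of the $\ell$ indices just below $j$ is heavy.

Put $r=2^j$ and $z=y/r$. We have three mass bounds under $q$:

- The ball $U=\{|z|\le2^{-\ell}\}$ has mass at least $1/4$.
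- The annulus $\{2^{-\ell}<|z|\le1\}$ has mass at most $\ell e^{-a}$.
- For some unit vector $v$, the set $C=\{|z|\le2,\ \langle z,v\rangle\ge1/2\}$ has mass at least $3^{-d}e^{-a}\ge e^{-3a}$.

The last bound holds because the unit sphere has a 1-net of size at most $3^d$, and the corresponding sets $C$ cover $S_j$.

**Balancing the posterior.** Take $t=r^2/a$ and $x=srv$ with $s\in[0,12]$. The posterior $q^{x,t}$ is $q$ reweighted by

$$\exp\big(a(s\langle z,v\rangle-|z|^2/2)\big).$$

On $U$ the exponent lies in $[-1,1]$, so $U$ has weighted mass between $1/(4e)$ and $e$.

Let $F_s=\{z\notin U:s\langle z,v\rangle\le1/4\}$. Splitting at $|z|=1$ shows that $F_s$ has weighted mass at most $\ell e^{-3a/4}+e^{-a/4}$. For large $n$, its posterior probability is therefore at most $1/4$, for every $s$.

At $s=0$, the set $F_0$ is the complement of $U$, so $U$ has posterior probability at least $3/4$. At $s=12$, the set $C$ has weighted mass at least $e^{4a}e^{-3a}=e^a$, so $U$ has posterior probability below $1/2$. By continuity, some $s$ gives $U$ probability exactly $1/2$.

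For this $s$, the event $\langle z,v\rangle\ge1/48$ has posterior probability at least $1/4$. On $U$ we have $\langle z,v\rangle\le1/96$. By Fact B.4, the posterior variance of $\langle y,v\rangle$ is at least $cr^2=cat$, with $c=1/(8\cdot96^2)$. By (2), $(1+t)\,\mathrm{Lip}(q_t)\ge ca-1$. ∎

## G Putting It All Together

By (2), every $t\in(0,T_0]$ satisfies

$$\|\mathrm{Cov}(q^{x,t})\|\le T_0+T_0^2L_{\rm heat}(q)\le T_0+T_0^2L_{\rm OU}(q).\tag{11}$$

We fix $\epsilon_0\le1/10$ small enough that Lemma F.2 applies and its covariance bound exceeds $4T_0$ for all $\epsilon\le\epsilon_0$.

*Proof of Theorem 5.1.* The upper bound is Theorem D.3 with $r=0$.

Lemma F.2 and (11) give a lower bound of order $\log(1/\epsilon)$. This suffices when $\min\{d,\log k\}$ is below an absolute constant. Otherwise, apply Lemma F.1 with $\min\{k,\lfloor e^{d/16}\rfloor\}$ components. With (11), it gives a lower bound of order $\min\{d,\log k\}$. The supremum is at least the average of the two bounds. ∎

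*Proof of Theorem 5.2.* The upper bound is Lemma E.1, since $\log\lceil\log_2(2M/\epsilon)\rceil\lesssim\log\log M+\log(1/\epsilon)$.

The mixtures in Lemmas F.1 and F.2 have second moment at most $17d\le M$. As above, they give a lower bound of order $d+\log(1/\epsilon)$.

Let $n$ be the largest integer with $2^{4n+1}\le M$. If the hypotheses of Lemma F.3 hold, it gives a lower bound of order $\log n\asymp\log\log M$. If they fail, then $\log\log M\lesssim d$, and the previous bound suffices. ∎

*Proof of Remark 3.5.* Inequality (6) holds for every density $q=e^{-V-H}$ with $V$ convex and $H$ $\lambda$-Lipschitz. Use it in place of (11) in the proof of Theorem 5.1. For $k\ge2$ and $\epsilon\le\epsilon_0$, some mixture then forces

$$\lambda^2\gtrsim\min\{d,\log k\}+\log(1/\epsilon).$$

For the second claim, let $p=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,4I)$ with $d$ large, and suppose $\mathrm{TV}(p,q)\le1/10$ for such a density $q$. Apply Fact B.3 to the radius and the direction. Along some direction $v$, the conditional law of the radius under $q$ gives mass at least $1/4$ to each of $[0.9\sqrt d,1.1\sqrt d]$ and $[1.9\sqrt d,2.1\sqrt d]$.

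Condition this law on $(0,3\sqrt d]$. By Fact B.4, its variance is at least of order $d$. Its density is proportional to $s^{d-1}e^{-V(sv)-H(sv)}$, and $V(sv)-(d-1)\log s$ is $\frac1{18}$-strongly convex on this interval. Lemma 6.1 bounds the variance by $(18\lambda+\sqrt{18})^2$. Hence $\lambda\gtrsim\sqrt d$. ∎
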